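# Value of Information for Non-atomic Congestion Games with Stochastic Demands: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far information about a nonnegative random demand can move the expected total travel cost away from its value at the user equilibrium under stochastic demand (UE-SD). The network, the dependence among the demands and the signals are arbitrary, and informed travelers are Bayesian.

(a) For continuous nondecreasing cost functions, if every mean demand is at least $1-\delta$ times its peak, the informed cost lies between the UE-SD costs for $1-\sqrt\delta$ and $1+\sqrt\delta$ times the demand.

(b) For convex cost functions we find the exact upper factor, which never exceeds the golden ratio.

(c) For affine cost functions we find the exact bounds on the cost ratio at equal demands, for every coefficient of variation. The ratio never exceeds $2-2/\sqrt5$.

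(d) For polynomials of degree $m$ with nonnegative coefficients we find the exact first-order effect of small fluctuations. As $m$ grows, the largest ratio over all distributions is asymptotically half the deterministic price of anarchy.

The matching examples use only independent demands and full information.

## 1. Introduction

In a non-atomic congestion game, a continuum of travelers choose routes whose costs grow with their use. The user equilibrium of Wardrop (1952) presumes that the demand is known, and its inefficiency is well understood. The price of anarchy (PoA) is $4/3$ for affine cost functions and $(1+o(1))\,m/\ln m$ for polynomials of degree $m$ (Roughgarden and Tardos, 2002; Roughgarden, 2003). For arbitrary cost functions it is unbounded, but the equilibrium costs no more than an optimal routing of twice the traffic (Roughgarden and Tardos, 2002).

Real demands change from day to day. Wang et al. (2013) defined the user equilibrium under stochastic demand (UE-SD), in which travelers know only the demand distribution and take routes of least expected cost. They bounded its PoA and showed that demand variability can make it arbitrarily large. Correa et al. (2019) recovered the deterministic bounds when travelers condition on their own presence in the network. Predictions thus depend on what travelers know, which a planner can seldom observe. This raises the question of how much the total cost can differ from the UE-SD prediction when travelers know more.

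That information can either relieve or worsen congestion is a classical observation (Arnott et al., 1991; Lindsey et al., 2014). Acemoglu et al. (2018) studied information about the available links and showed that the resulting inefficiency obeys the usual PoA bounds. For uncertain cost coefficients, Ferguson et al. (2022) bounded the effect of signals by quantities that depend on the size of the network. For uncertain demand, one origin-destination pair and affine costs, Griesbach et al. (2023) proved that full revelation is always an optimal public signal precisely on series-parallel networks. Koessler et al. (2023), following Bergemann and Morris (2016), described the outcomes of general information structures through obedience constraints. To our knowledge, no tight bounds in terms of demand variability have been given for general networks.

In this paper we obtain such bounds. The main result is a square-root law for all continuous nondecreasing cost functions. Suppose that each mean demand falls short of its peak by at most a fraction $\delta$. Then no information, used by Bayesian travelers, is better than removing a fraction $\sqrt\delta$ of the traffic or worse than adding it. Both fractions are exact. In particular, information about a 1% fluctuation can matter as much as 10% of the traffic. We also find the exact threshold for convex cost functions, and sharp comparisons at equal demands for affine and, asymptotically, polynomial cost functions.

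Measuring a loss by extra traffic is an idea of Roughgarden and Tardos (2002), and the link-by-link use of variational inequalities follows Correa et al. (2004). The work closest in method is that of Cheng and Jiang (2026). They combine two such inequalities to show that, under deterministic demand and degree-$m$ costs, an $\epsilon$-approximate equilibrium changes the total cost by a fraction of at most $\sqrt{m\epsilon}+O_m(\epsilon)$. Their bounds do not cover our problem, because a UE-SD can be arbitrarily far from an equilibrium for the realized demand.

Section 2 sets out the two notions of equilibrium. Section 3 treats general, convex, affine and polynomial cost functions in turn. Section 4 compares the bounds, and Section 5 concludes.

## 2. Model with stochastic demand and information

### 2.1. The route choice model

Let $G=(N,E)$ be a finite directed network, $I$ a finite set of origin-destination (O-D) pairs, and $P_i$ the set of simple paths of pair $i$. Every link cost function $c_e:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing. The demands $\mathbf D=(D_i:i\in I)$ are nonnegative random variables with means $d_i\in(0,\infty)$. They need not be independent. When the variances are finite, $\overline\theta$ is the largest coefficient of variation among the $D_i$.

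With $\bar D=\sum_iD_i$, we assume that $\mathbb E[\bar D\,c_e(t\bar D)]<\infty$ for all $e\in E$ and $t>0$. This holds for bounded demands, and for polynomial costs of degree $m$ when the demands have finite $(m+1)$-th moments. It makes all expected costs below finite.

A nonnegative random vector $\mathbf F=(F^i_k)$ of path flows is *feasible* for $\mathbf D$ if $\sum_{k\in P_i}F^i_k=D_i$ for every $i$. The flow on a link is the total flow of the paths through it. The path cost $c^i_k(\mathbf F)$ is the sum of the costs of the links of $k$. An instance is denoted by $(G,\mathbf D,\mathbf c)$.

### 2.2. Equilibrium under stochastic demand (UE-SD)

Uninformed travelers of pair $i$ take path $k$ with a probability $p_k^i$ that is the same on every day. We allow their demand to be scaled by a factor $\gamma>0$, so that their path flows are $F_k^i=\gamma p_k^iD_i$.

**Definition 1** (Wang et al., 2013). The vector $\mathbf p$ is a UE-SD of $(G,\gamma\mathbf D,\mathbf c)$ if
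$$\mathbb E[c_k^i(\mathbf F)]\le\mathbb E[c_\ell^i(\mathbf F)]\qquad\text{for all } i\in I \text{ and } k,\ell\in P_i\text{ with }p_k^i>0 .$$

A UE-SD exists, because this is a variational inequality with a continuous map on a compact convex set. It need not be unique, and our bounds hold for every UE-SD.

### 2.3. Equilibrium with information (UE-I)

When travelers receive signals, their path flows $\mathbf H$ may depend on $\mathbf D$ and on further randomness. We require only that no O-D pair would do better by ignoring the signals.

**Definition 2.** A random flow $\mathbf H$, feasible for $\mathbf D$, is a UE-I of $(G,\mathbf D,\mathbf c)$ if
$$\mathbb E\Big[\sum_{k\in P_i}H_k^i\,c_k^i(\mathbf H)\Big]\le\mathbb E\big[D_i\,c^i_\ell(\mathbf H)\big]\qquad\text{for all } i\in I,\ \ell\in P_i. \tag{1}$$

Condition (1) is the sum over $k$ of the obedience constraints $\mathbb E[H^i_kc^i_k(\mathbf H)]\le\mathbb E[H^i_kc^i_\ell(\mathbf H)]$ (cf. Koessler et al., 2023). It therefore covers Bayesian equilibria under public or private signals of any accuracy, received by any share of the travelers.

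In particular it covers *full information*, where $\mathbf H$ is a Wardrop equilibrium for each realized demand. The total cost on each day is then uniquely determined (Beckmann et al., 1956).

From now on we fix a UE-SD of $(G,\gamma\mathbf D,\mathbf c)$ and a UE-I of $(G,\mathbf D,\mathbf c)$, and use the following notation.

- $V_e,\ v_e$: flow on link $e$ at the UE-SD, and its mean;
- $W_e,\ w_e$: flow on link $e$ at the UE-I, and its mean;
- $T_\gamma=\sum_e\mathbb E[V_ec_e(V_e)]$: expected total cost at the UE-SD;
- $\widehat T_\gamma=\sum_ev_e\,\mathbb E[c_e(V_e)]$: total cost anticipated by the uninformed travelers;
- $T^{I}=\sum_e\mathbb E[W_ec_e(W_e)]$: expected total cost at the UE-I.

**Proposition 1.** *We have*
$$\sum_{e\in E}\mathbb E[c_e(W_e)V_e]\ge\gamma\,T^I, \tag{2}$$
$$\sum_{e\in E}\mathbb E[c_e(V_e)]\,w_e\ge\widehat T_\gamma/\gamma. \tag{3}$$

*Proof.* Multiplying (1) by $\gamma p^i_\ell$ and summing over $\ell$ and $i$ gives (2). This step is valid for any route choice probabilities $\mathbf p$.

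Let $\pi_i=\min_{k\in P_i}\mathbb E[c_k^i(\mathbf F)]$. By Definition 1, $\widehat T_\gamma=\gamma\sum_id_i\pi_i$. The left side of (3) equals $\sum_{i,k}\mathbb E[H_k^i]\,\mathbb E[c^i_k(\mathbf F)]$, which is at least $\sum_id_i\pi_i$. ∎

## 3. Value of information

We now compare $T^I$ with $T_\gamma$. When a single link is considered, the index $e$ is dropped. In every example the demands are independent, the UE-SD is unique, and $T^I$ refers to full information.

### 3.1. General cost functions

**Definition 3.** For $0<\delta\le1$, the demands have *peak gap at most $\delta$* if $(1-\delta)D_i\le d_i$ almost surely for all $i\in I$. We write $r=1-\delta$.

The case $\delta=1$ imposes no restriction. Since $V_e$ is a nonnegative linear combination of the demands, a peak gap of at most $\delta$ gives
$$rV_e\le v_e\quad\text{almost surely},\qquad e\in E. \tag{4}$$

The next lemma is an averaged form of the cyclic monotonicity of gradients of convex functions (Rockafellar, 1970).

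**Lemma 2.** *On every link,*
$$\mathbb E[c(W)(V-W)]+\mathbb E[c(V)]\,w\le\mathbb E[Vc(V)].$$

*Proof.* Let $\Phi(x)=\int_0^xc(u)\,du$, and let $V'$ be a copy of $V$ that is independent of $(V,W)$. Convexity of $\Phi$ gives
$$c(W)(V-W)\le\Phi(V)-\Phi(W),\qquad c(V')(W-V')\le\Phi(W)-\Phi(V').$$
Add the two inequalities and take expectations. The right side becomes zero. ∎

The proof uses no equilibrium property. Taking $W=V$ shows that $\widehat T_\gamma\le T_\gamma$.

**Theorem 3 (Square-root law).** *Let the cost functions be continuous and nondecreasing, and let the demands have peak gap at most $\delta$. Then for every $\gamma>0$,*
$$(\gamma-1)\,T^I\le\frac{\gamma-1+\delta}{\gamma}\,T_\gamma. \tag{5}$$
*Consequently,*
$$T_\gamma\le T^I\ \text{ if }\ 0<\gamma\le1-\sqrt\delta,\qquad\qquad T^I\le T_\gamma\ \text{ if }\ \gamma\ge1+\sqrt\delta .$$
*Neither threshold can be moved towards 1.*

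*Proof.* Sum Lemma 2 over the links and apply (2) and (3). This yields
$$(\gamma-1)T^I+\widehat T_\gamma/\gamma\le T_\gamma. \tag{6}$$
By (4) we have $\widehat T_\gamma\ge rT_\gamma$, and (5) follows. For $\gamma\ne1$ put
$$\rho(\gamma)=\frac{\gamma-r}{\gamma(\gamma-1)},\qquad\text{so that}\qquad \rho(\gamma)-1=\frac{\delta-(\gamma-1)^2}{\gamma(\gamma-1)}. \tag{7}$$
Then (5) says that $T^I\ge\rho(\gamma)T_\gamma$ for $\gamma<1$, and $T^I\le\rho(\gamma)T_\gamma$ for $\gamma>1$. The two comparisons follow from (7).

For $\delta<1$, Examples 1 and 2 below show that $T^I/T_\gamma$ comes arbitrarily close to $\rho(\gamma)$, for every $\gamma<r$ and every $\gamma>1$. Since $1-\sqrt\delta<r$, formula (7) shows that both thresholds are exact. Exactness for $\delta=1$ follows by letting $\delta\to1$. ∎

Both examples are built on a triangle with nodes $1,2,3$ and links $A=(1,2)$, $B=(2,3)$ and $C=(1,3)$. Link $C$ has constant cost 1. There is a *through* pair $(1,3)$, and there are two *local* pairs $(1,2)$ and $(2,3)$.

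Let $0<r<1$ and let $\varepsilon,\eta>0$ be small. Let $Z,Z'$ be independent, each equal to $1/r$ with probability $\varepsilon$ and to 1 otherwise. Multiples of $Z$ and $Z'$ have peak gap at most $\delta$.

**Example 1 (information helps).** Fix $0<\gamma<r$, and add a link parallel to $A$ with constant cost 2. Put
$$x=\frac r\gamma-1+\eta,\qquad y=\frac{\gamma x}{1-\gamma}+\eta,\qquad D_{13}=xZ',\quad D_{12}=Z,\quad D_{23}=y,$$
$$c_A(u)=K(u-1)^+,\qquad c_B(u)=\frac{(u-\gamma(x+y))^+}{(1-\gamma)\eta}.$$
Then $c_B(y)=1$. Since $\gamma(x+1)/r>1$, we can choose $K$ so that $\mathbb E[c_A(\gamma D_{13}+\gamma D_{12})]=1-\eta$.

Consider first the demand $\gamma\mathbf D$, under any route choice probabilities. The expected cost of $A$ is at most $1-\eta$. That of $B$ is at most $\varepsilon\,c_B(\gamma x/r+\gamma y)$, which is less than $\eta$ for small $\varepsilon$. The UE-SD therefore uses only $A$ and $B$. Because $c_A$ vanishes on $[0,1]$,
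$$T_\gamma\ge\mathbb E[V_Ac_A(V_A)]\ge1-\eta .$$

Now consider full information and demand $\mathbf D$. If $Z=Z'=1$, sending all through traffic along $C$ is an equilibrium: link $A$ costs 0 and link $B$ costs 1. The total cost on such a day is $x+y$. On the other days the three pairs pay at most $1$, $2$ and $c_B(x/r+y)$ per unit, and these bounds do not depend on $\varepsilon$.

Hence $T^I\to x+y$ as $\varepsilon\to0$. Finally $x+y\to\rho(\gamma)$ as $\eta\to0$.

**Example 2 (information hurts).** Fix $\gamma\ge1$ and take $\varepsilon=\eta$. On the original triangle put
$$y=\frac1\gamma-\eta,\qquad x=1-y,\qquad z=\frac{rx}{\gamma-r}+\eta,\qquad D_{12}=zZ,\quad D_{23}=y,$$
$$c_A(u)=K(u-x-z)^+,\qquad c_B(u)=\frac{(u-\gamma y)^+}{\gamma\eta}.$$
Then $c_B(\gamma y)=0$ and $c_B(1)=1$. Since $\gamma z/r>x+z$, the choice of $K$ can give $\mathbb E[c_A(\gamma D_{12})]$ any positive value.

*(a) Convex costs.* Let $D_{13}=x$ and $\mathbb E[c_A(\gamma D_{12})]=1+\eta$. At the UE-SD all through traffic takes $C$, so
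$$T_\gamma\le\gamma x+(1+\eta)\frac{\gamma z}r\ \longrightarrow\ (\gamma-1)\Big(1+\frac1{\gamma-r}\Big)\qquad(\eta\to0). \tag{8}$$
With full information and $Z=1$, it is an equilibrium for all through traffic to take $A$ and $B$, at costs 0 and 1. Link $B$ then carries one unit, so $T^I\ge1-\eta$.

Thus the fear of a rare jam on $A$ protects $B$, and information removes the protection. The case $\gamma=1$ shows that $T^I/T_1$ is unbounded for every $\delta>0$, which is why Theorem 3 scales the demand.

*(b) General costs.* Replace $C$ and the through pair by $n$ through pairs with new origins and destination 3. Each new origin has a free link to node 1. It also has a private link to node 3, of cost $\min\{u/\tau,1\}$, where $\tau=x/n^2$. The new demands are independent, equal to $x/(nr)$ with probability $r$ and to 0 otherwise. Let $X$ be their sum, and choose $\mathbb E[c_A(\gamma D_{12})]=r+\eta$.

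A private link has expected cost at most $r$, so at the UE-SD all through traffic takes the private links. Hence
$$T_\gamma\le\gamma x+(r+\eta)\frac{\gamma z}r\ \longrightarrow\ \frac{\gamma(\gamma-1)}{\gamma-r}\qquad(\eta\to0).$$

Under full information, consider a day with $Z=1$, and let $b$ be the cost of $B$. There are two cases.

- If route $AB$ costs less than 1, each private link carries at most $\tau$. Then $b\ge c_B(y+X-n\tau)$.
- If route $AB$ costs at least 1, then $b\ge1$. Indeed, $A$ has positive cost only when its through flow exceeds $x$, and then the flow on $B$ exceeds 1.

Every through pair that is present pays at least $\min\{b,1\}$ per unit, because it either uses $B$ or puts at least $\tau$ on its private link. The total cost on such a day is therefore at least
$$(X+y)\min\{1,\ c_B(y+X-n\tau)\}.$$
As $n\to\infty$ we have $X\to x$ in probability and $n\tau\to0$, so $\liminf T^I\ge1-\eta$. For $\gamma>1$, the ratio $T^I/T_\gamma$ thus approaches $\rho(\gamma)$.

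### 3.2. Convex cost functions

Example 1 has convex costs, so convexity does not improve the lower threshold. It does improve the upper one. Let $g\in(0,1)$ solve $g(g+\delta)=\delta$, and put
$$\alpha=\frac1g,\qquad\kappa=\frac1{g+\delta},\qquad\beta=(1+g)\kappa .$$
The equation for $g$ gives
$$\alpha-\kappa=1,\qquad\kappa\delta=g,\qquad\alpha-\beta=g,\qquad\beta-\kappa r=1. \tag{9}$$

**Lemma 4.** *If $c$ is convex and $rV\le v$ almost surely, then*
$$\alpha\,\mathbb E[c(W)(V-W)]+\mathbb E[c(V)]\,(\beta w-\kappa v)\le\mathbb E[Vc(V)]. \tag{10}$$

*Proof.* We can write $c(u)=c(0)+\int_{[0,\infty)}(u-a)^+\,\nu(da)$ with a nonnegative measure $\nu$. Since (10) is linear in $c$, it suffices to treat $c=1$ and $c(u)=(u-a)^+$. For $c=1$ the left side is $v-gw\le v$, by (9).

For $c(u)=(u-a)^+$, put $X=(V-a)^+$, $Y=(W-a)^+$ and $\bar x=\mathbb E[X]$. Then
$$c(W)(V-W)\le Y(X-Y),\qquad w\le a+\mathbb E[Y],\qquad\mathbb E[Vc(V)]=a\bar x+\mathbb E[X^2].$$
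By (9) we also have $\beta a-\kappa v=a-\kappa(v-ra)$. It is therefore enough to prove
$$\mathbb E\big[Y(\alpha X+\beta\bar x)-\alpha Y^2\big]\le\mathbb E[X^2]+\kappa\,\bar x\,(v-ra). \tag{11}$$
This is clear if $\bar x=0$, so let $\bar x>0$. Maximizing over $Y$ pointwise bounds the left side of (11) by
$$\frac{\mathbb E[(\alpha X+\beta\bar x)^2]}{4\alpha}=\frac\alpha4\operatorname{Var}[X]+\frac{(\alpha+\beta)^2}{4\alpha}\,\bar x^2. \tag{12}$$

We bound $\bar x(v-ra)$ from below in two ways. First, multiplying $r(V-a)\le v-ra$ by $X$ and taking expectations gives
$$\bar x(v-ra)\ge r\,\mathbb E[X^2].$$
Second, $V>a$ has positive probability, so $ra\le v$. Together with $rV\le v$, this gives $\min\{V,a\}\ge raV/v$. Hence $v-\bar x=\mathbb E[\min\{V,a\}]\ge ra$, and so
$$\bar x(v-ra)\ge\bar x^2 .$$
Averaging the two bounds and using (9), we find that the right side of (11) is at least
$$\Big(1+\frac{\kappa r}2\Big)\mathbb E[X^2]+\frac\kappa2\,\bar x^2=\frac{\alpha+1-g}2\operatorname{Var}[X]+\frac{\alpha+\beta}2\,\bar x^2 .$$
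This is at least (12), because $g<1$ and $\beta<\alpha$. ∎

**Theorem 5.** *Let the cost functions be convex, and let the demands have peak gap at most $\delta$. Then $T^I\le T_\gamma$ whenever*
$$\gamma\ge\gamma_c(\delta):=1+\frac{\sqrt{\delta^2+4\delta}-\delta}2 ,$$
*and no smaller threshold is valid. In particular, without any bound on the peaks, the exact threshold is $(1+\sqrt5)/2$.*

*Proof.* Note that $\gamma_c(\delta)=1+g$. Summing (10) over the links and applying Proposition 1 gives
$$\alpha(\gamma-1)T^I+(\beta/\gamma-\kappa)\,\widehat T_\gamma\le T_\gamma .$$
For $\gamma\ge1+g$ the coefficient of $\widehat T_\gamma$ is nonpositive. Since $\widehat T_\gamma\le T_\gamma$ and $1+\kappa=\alpha$,
$$\alpha(\gamma-1)T^I\le(\alpha-\beta/\gamma)\,T_\gamma .$$
The difference $\alpha(\gamma-1)-(\alpha-\beta/\gamma)$ vanishes at $\gamma=1+g$, and it increases for $\gamma\ge1$ because $\beta<\alpha$. Hence $T^I\le T_\gamma$.

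If $\delta<1$ and $1\le\gamma<1+g$, then $(\gamma-1)(\gamma-r)<\delta$. The limit in (8) is then less than 1, so Example 2(a) has $T^I>T_\gamma$ for small $\eta$. The case $\delta=1$ follows by continuity of $\gamma_c$. ∎

### 3.3. Affine cost functions

For the rest of Section 3 we compare the two equilibria at the same demand, so $\gamma=1$. Proposition 1 then reads
$$\Delta_1:=\sum_e\mathbb E[c_e(W_e)(V_e-W_e)]\ge0,\qquad\Delta_2:=\sum_e\mathbb E[c_e(V_e)]\,(w_e-v_e)\ge0 .$$

Let $c_e(u)=a_eu+b_e$ with $a_e,b_e\ge0$, and let the demands have finite variances. Then $T_1=L+Q+S$, where
$$L=\sum_eb_ev_e,\qquad Q=\sum_ea_ev_e^2,\qquad S=\sum_ea_e\operatorname{Var}[V_e].$$

**Lemma 6.** *For all $t\ge1$ and $0\le h\le1$,*
$$-\frac{Q+(t+1)^2S}{4t}\ \le\ T^I-T_1\ \le\ hL+\frac{(1-h)^2Q+(t-1)^2S}{4t}.$$

*Proof.* We have $T^I\le T^I+(t+1)\Delta_1+(t-h)\Delta_2$. On the right side, the coefficient of $b_e$ is $(1+h)v-hw\le(1+h)v$. The coefficient of $a_e$ is
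$$-tw^2+(2t+1-h)vw-(t-h)v^2-t\operatorname{Var}[W]+(t+1)\operatorname{Cov}(V,W).$$
Completing the squares in $w$ and in $W-w$ bounds this by
$$\Big(1+\frac{(1-h)^2}{4t}\Big)v^2+\Big(1+\frac{(t-1)^2}{4t}\Big)\operatorname{Var}[V].$$
Summing over the links gives the upper bound.

Likewise $T^I\ge T^I-(t-1)\Delta_1-t\Delta_2$. Here the coefficient of $b_e$ is $v$, and that of $a_e$ is
$$tw^2-(2t-1)vw+tv^2+t\operatorname{Var}[W]-(t-1)\operatorname{Cov}(V,W).$$
Completing the squares shows that this is at least
$$\Big(1-\frac1{4t}\Big)v^2+\Big(1-\frac{(t+1)^2}{4t}\Big)\operatorname{Var}[V],$$
which gives the lower bound. ∎

For $s>0$ define
$$h^-(s)=\frac{s^2+s\sqrt{1+s^2}}{2(1+s^2)},\qquad h^+(s)=\frac1{3+2s^2+2\sqrt{(2+s^2)^2+s^{-2}}},$$
and put $h^\pm(0)=0$. Solving a quadratic equation for $1/h$ shows that $h^+(s)$ is the positive root of
$$s^2(1-h)^2=4h(1+s^2)\big(h(1+s^2)+s^2\big). \tag{13}$$
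Let $\theta_*=\frac12\sqrt{\sqrt5-1}\approx0.556$.

**Theorem 7.** *Let the cost functions be affine with nonnegative coefficients, and let the demands have finite variances. Then*
$$\big(1-h^-(\overline\theta)\big)\,T_1\ \le\ T^I\ \le\ \big(1+h^+(\min\{\overline\theta,\theta_*\})\big)\,T_1 .$$
*Both factors are best possible among instances whose coefficients of variation are at most $\overline\theta$. The largest upper factor is $2-2/\sqrt5\approx1.1056$.*

*Proof.* If $S=0$, Lemma 6 with $h=0$ and $t\to\infty$ gives $T^I=T_1$. Otherwise let $s=\sqrt{S/Q}$. Minkowski's inequality gives $\operatorname{Var}[V_e]\le\overline\theta^{\,2}v_e^2$, so $s\le\overline\theta$.

With $t=\sqrt{1+s^2}/s$, the lower bound in Lemma 6 equals $-h^-(s)(Q+S)$.

With $h=h^+(s)$ and $t=\sqrt{(1-h)^2+s^2}/s$, the upper bound equals
$$hL+\frac Q2\Big(s\sqrt{(1-h)^2+s^2}-s^2\Big)=hL+h(1+s^2)Q=hT_1,$$
where the first equality is (13). Thus
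$$\big(1-h^-(s)\big)T_1\le T^I\le\big(1+h^+(s)\big)T_1. \tag{14}$$

The function $h^-$ is increasing, since it equals $(\xi+\xi^2)/2$ with $\xi=s/\sqrt{1+s^2}$. As a function of $q=s^2$, the reciprocal $1/h^+$ is convex, because its square-root term is the Euclidean norm of the positive convex functions $2+q$ and $q^{-1/2}$. Its derivative vanishes at $q=(\sqrt5-1)/4$, where the square root is $(5+3\sqrt5)/4$ and $1/h^+=5+2\sqrt5$. Hence $h^+$ is nondecreasing on $[0,\theta_*]$ and attains its maximum $1-2/\sqrt5$ at $\theta_*$.

This proves the bounds. Their tightness is shown in Examples 3 and 4. ∎

We state these examples for any degree $m\ge1$, as they will be used again. For $0<a<1$, let $Z_{a,s}$ equal $1-a$ with probability $s^2/(a^2+s^2)$, and $1+s^2/a$ otherwise. It has mean 1 and variance $s^2$, and
$$x:=\mathbb E[(1-Z_{a,s})^+]=\mathbb E[(Z_{a,s}-1)^+]=\frac{as^2}{a^2+s^2}.$$

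**Example 3.** Take Pigou's network as used by Wang et al. (2013). A single demand $Z=Z_{a,s}$ chooses between a link of cost $u^m$ and a link of constant cost $\mathbb E[Z^m]$. The UE-SD uses only the first link, so
$$T_1=\mathbb E[Z^{m+1}],\qquad T^I=\mathbb E\big[Z\min\{Z^m,\mathbb E[Z^m]\}\big].$$
For $m=1$ we get $T_1-T^I=(1+s^2/a)\,x$. Choose $a=s\sqrt{1+s^2}-s^2$, which lies in $(0,1/2)$ and satisfies $a^2+s^2=2a(a+s^2)$. Then
$$T_1-T^I=\frac{s^2}{2a}=h^-(s)\,T_1 .$$

**Example 4.** There are $n$ side streets, each of cost $u^m$, with distinct tails and a common head. Street $j$ carries a local demand $Z_j$, where the $Z_j$ are independent copies of $Z=Z_{a,s}$. A through pair with deterministic demand $nx$ travels to the common head. Its origin has a direct link of cost 1 and a free link to the tail of each street.

Any through traffic on a street would raise its expected cost above $\mathbb E[Z^m]\ge1$. The UE-SD therefore keeps all through traffic on the direct link, and $T_1/n=\mathbb E[Z^{m+1}]+x$.

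With full information, through traffic fills the quiet streets to a common level, and the rest takes the direct link. The level is the smaller of 1 and the solution $u$ of $\sum_j(u-Z_j)^+=nx$. By the law of large numbers the level tends to 1, and the flow on the direct link is $o(n)$. Bounded convergence gives
$$\frac{T^I}{T_1}\longrightarrow\frac{\mathbb E[\max\{Z,1\}^{m+1}]}{\mathbb E[Z^{m+1}]+x}\qquad(n\to\infty).$$

For $m=1$ the limit is $1+(1-a)x/(1+s^2+x)$. It equals $1+h$ precisely when
$$\big(h(1+s^2)+s^2\big)a^2-s^2(1-h)\,a+hs^2(1+s^2)=0 .$$
For $h=h^+(s)$ the discriminant vanishes by (13), and the double root lies in $(0,1/2)$. Taking this $a$, with $s=\min\{\overline\theta,\theta_*\}$, matches the upper bound of Theorem 7.

### 3.4. Polynomial cost functions

Let $c_e(u)=\sum_{j=0}^mb_{ej}u^j$ with $b_{ej}\ge0$. We begin with small fluctuations.

**Theorem 8.** *For each $m\ge1$ there is a constant $C_m$ with the following property. Let the cost functions be polynomials of degree at most $m$ with nonnegative coefficients. If $0<\omega\le1/4$ and $\mathbb E|D_i/d_i-1|^{m+1}\le\omega^{m+1}$ for all $i\in I$, then*
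$$|T^I-T_1|\le\Big(\frac{m\omega}2+C_m\omega^2\Big)T_1 .$$
*The coefficient $m/2$ is best possible in each direction.*

*Proof.* Implied constants depend only on $m$. Fix $\sigma\in\{1,-1\}$ and put $\lambda=1/\omega$. Then
$$\sigma(T^I-T_1)\le\sigma(T^I-T_1)+\lambda\Delta_1+(\lambda-\sigma)\Delta_2=\sum_{e,j}b_{ej}J_{ej},$$
where, on a given link,
$$J_j=\sigma\,\mathbb E[W^{j+1}-V^{j+1}]+\lambda\,\mathbb E[W^j(V-W)]+(\lambda-\sigma)\,\mathbb E[V^j]\,(w-v).$$
It suffices to show that $J_j\le(m\omega/2+O(\omega^2))\,\mathbb E[V^{j+1}]$.

We have $J_0=0$, and $J_j\le0$ if $v=0$. In the remaining cases, homogeneity lets us assume $v=1$. Minkowski's inequality gives $\|V-1\|_{m+1}\le\omega$. By the binomial theorem, $\mathbb E[V^j]$ and $\mathbb E[V^{j+1}]$ are $1+O(\omega^2)$, and by Jensen's inequality both are at least 1.

Put $\zeta=(\lambda-\sigma)(\mathbb E[V^j]-1)$, so that $\zeta=O(\omega)$. Rearranging,
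$$J_j=\mathbb E\big[(W^j-1)(\sigma W+\lambda(V-W))\big]+\sigma\big(1-\mathbb E[V^{j+1}]\big)+\zeta(w-1).$$
Moreover,
$$\zeta(W-1)\le(W-1)^2+\zeta^2/4\le(W^j-1)(W-1)+\zeta^2/4 .$$
Hence
$$J_j\le\lambda'\,\mathbb E[(W^j-1)(R-W)]+O(\omega^2),$$
where
$$\lambda'=\lambda-\sigma-1\in\{\lambda-2,\lambda\},\qquad R=1+\frac{\lambda(V-1)+\sigma}{\lambda'} .$$

The product $(W^j-1)(R-W)$ is positive only when $W$ lies between 1 and $R$. It is then at most $\frac j4(1+|R-1|)^{j-1}(R-1)^2$. We also have
$$\mathbb E[(R-1)^2]=\frac{\lambda^2\operatorname{Var}[V]+1}{\lambda'^2}\le\frac2{\lambda'^2},\qquad\|R-1\|_{m+1}\le\frac2{\lambda'}\le4\omega .$$
Therefore
$$J_j\le\frac j{2\lambda'}+O(\omega^2)\le\frac{m\omega}2+O(\omega^2),$$
as required.

Finally, take $a=s=\omega$, so that $Z=1\pm\omega$ with equal probabilities. Example 3 has ratio $1-m\omega/2+O(\omega^2)$, and Example 4 has limiting ratio $1+m\omega/2+O(\omega^2)$. ∎

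We now drop the bound on variability. Let $\Gamma_m$ be the supremum of $T^I/T_1$ over all instances with $T_1>0$ whose cost functions are polynomials of degree at most $m$ with nonnegative coefficients. By Theorem 7 and its examples, the corresponding value for affine costs and finite variances is $2-2/\sqrt5$.

**Theorem 9.** *As $m\to\infty$,*
$$\Gamma_m=\Big(\frac12+o(1)\Big)\frac m{\ln m}.$$

*Proof.* Fix $0<\varepsilon<1$ and let $m$ be large. Put
$$\mu=\frac{(1+\varepsilon)m}{2\ln m},\qquad\Lambda=(2-\varepsilon)\mu,\qquad K=\Big(\frac\Lambda{\Lambda-1}\Big)^m .$$
Since $\Lambda=(1+\varepsilon')m/\ln m$ with $\varepsilon'=\varepsilon(1-\varepsilon)/2>0$, we have $K=m^{1/(1+\varepsilon')+o(1)}=o(\mu)$.

We use $T^I\le T^I+2\mu\Delta_1+\mu\Delta_2$. On the right side, the coefficient of $b_{e0}$ is $\mu v-(\mu-1)w\le\mu v$. For $j\ge1$, the coefficient of $b_{ej}$ is nonpositive if $v=0$. Otherwise we may assume $\mathbb E[V^j]=1$ by homogeneity. The coefficient is then $\mathbb E[f(V,W)]$, where
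$$f(x,y)=y^{j+1}+\mu(2y^j-1)(x-y).$$

Let $\psi(x)=x^{j+1}-x^j+1$, so that $\mathbb E[\psi(V)]=\mathbb E[V^{j+1}]$. For $x\ge0$ we have $\psi(x)\ge1-x$. Young's inequality also gives $\psi(x)\ge(x^{j+1}+j)/(j+1)\ge1/2$. We claim that
$$f(x,y)\le(\mu+2\varepsilon^{-2})\,\psi(x)+Kx^{j+1}\qquad\text{for all }x,y\ge0. \tag{15}$$

- If $y\le x$, then $y^{j+1}\le Kx^{j+1}$ and $2y^j(x-y)\le x^{j+1}/(j+1)\le\psi(x)$.
- If $y>x$ and $y^j\le1/\varepsilon$, then $y^{j+1}\le\varepsilon^{-2}\le2\varepsilon^{-2}\psi(x)$. Also $(1-2y^j)(y-x)\le(1-x)^+\le\psi(x)$.
- If $y>x$ and $y^j>1/\varepsilon$, then $f(x,y)\le y^j(\Lambda x-(\Lambda-1)y)$. The last factor is less than $x$, and it is positive only if $y<\Lambda x/(\Lambda-1)$. So $f(x,y)\le Kx^{j+1}$.

This proves (15). Summing over $e$ and $j$ gives $\Gamma_m\le\mu+2\varepsilon^{-2}+K$. As $\varepsilon$ is arbitrary, the upper bound follows. Example 5 gives the lower bound. ∎

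**Example 5.** On the triangle of Section 3.1, put $x=(\ln m)/m$ and $M=(1+m^{-1/2})x$. Let $D_{13}=x$ and $D_{23}=1-x$. Let $D_{12}$ equal $M$ with probability $1/m$, and 0 otherwise. The costs are
$$c_A(u)=(m+2)(u/M)^m,\qquad c_B(u)=u^m,\qquad c_C(u)=1+1/m .$$
The expected cost of $A$ is at least $1+2/m$, so the UE-SD sends all through traffic along $C$. Since $(1-x)^{m+1}\le1/m$,
$$T_1\le(1+1/m)x+(1+2/m)M+1/m=(2+o(1))\frac{\ln m}m .$$
For large $m$ we have $c_A(x)\le1/m$. On days with $D_{12}=0$, it is then an equilibrium for all informed through traffic to take $A$ and $B$. Hence $T^I\ge1-1/m$.

## 4. Discussion

Table 1 lists the exact thresholds of Theorems 3 and 5. Convexity makes little difference when $\delta$ is small, since $\gamma_c(\delta)=1+\sqrt\delta+O(\delta)$.

| Peak gap $\delta$ | Lower threshold | Upper, convex costs | Upper, general costs |
|---|---|---|---|
| 0.01 | 0.900 | 1.095 | 1.100 |
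| 0.10 | 0.684 | 1.270 | 1.316 |
| 0.25 | 0.500 | 1.390 | 1.500 |
| 1 | none | 1.618 | 2 |

*Table 1: Demand factors at which the UE-SD bounds every UE-I.*

Inequality (2) alone, inserted in the classical proofs, gives three distribution-free bounds on the harm from information. They are the demand factor 2, the ratio $4/3$ for affine costs, and the ratio $(1+o(1))\,m/\ln m$ for degree $m$. The first is the case $\delta=1$ of Theorem 3, and it cannot be improved for general costs. Using the equilibrium condition (3) as well lowers the factor to $1.618$ for convex costs, the affine ratio to $1.106$, and the polynomial ratio asymptotically by half.

The PoA bound of Wang et al. (2013) for affine costs departs from $4/3$ only at order $\overline\theta^{\,2}$. Information acts at order $\overline\theta$. For example, $\overline\theta=0.1$ allows ratios $T^I/T_1$ from about $0.945$ to $1.043$. Theorem 7 also limits information design: for affine costs, the expected total costs under any two signaling schemes differ by a factor of at most $1+\overline\theta+O(\overline\theta^{\,2})$.

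The bounds (6) and (14) can be evaluated from a single UE-SD, and they may be much narrower than the worst case. Suppose that the demands are independent and that no O-D pair supplies more than a share $1/n$ of the mean flow on any link. Then $\operatorname{Var}[V_e]\le\overline\theta^{\,2}v_e^2/n$, so (14) holds with $s\le\overline\theta/\sqrt n$.

The proof of Theorem 3 also brackets $T^I$ by two deterministic assignments. Let $u_e$ be Wardrop link flows for the demand $\gamma\mathbf d$, and let $C(\gamma\mathbf d)$ be their total cost. Applying (2) and (4) to their route proportions, and then using the Wardrop condition, gives
$$\sum_e\mathbb E[c_e(W_e)]\,u_e\ge r\gamma\,T^I,\qquad\sum_ec_e(u_e)\,w_e\ge C(\gamma\mathbf d)/\gamma .$$
Lemma 2 with $V=u_e$ now yields $(r\gamma-1)T^I\le(1-1/\gamma)\,C(\gamma\mathbf d)$. For $\delta<1$, the choices $\gamma=1/(1\pm\sqrt\delta)$ give
$$C\Big(\frac{\mathbf d}{1+\sqrt\delta}\Big)\le T^I\le C\Big(\frac{\mathbf d}{1-\sqrt\delta}\Big).$$
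We make no tightness claim for these last bounds.

Finally, a UE-SD need not be a UE-I, because (1) weights each day by the demand and Definition 1 does not. Our comparison therefore includes what travelers learn from their own presence, the effect studied by Correa et al. (2019). Example 2(b) relies on this effect. Examples 2(a), 4 and 5 do not, since the only travelers with a choice there have deterministic demand.

## 5. Conclusions

We have bounded the expected total cost of Bayesian travelers, whatever their information, by the cost at the UE-SD. For general cost functions, a peak gap of $\delta$ makes information worth a fraction $\sqrt\delta$ of the traffic in the worst case, in either direction. We have also found the exact threshold for convex costs, the exact ratios for affine costs, and the asymptotically exact ratios for polynomial costs when fluctuations are small or the degree is large.

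Three questions remain. First, the exact ratios for a fixed degree $m\ge2$ and a given variability are not determined here. Second, our examples of harm use several O-D pairs, and the bounds may improve for a single pair. Third, our results concern the total cost and leave open how gains and losses are shared among the O-D pairs.
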